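# THE COLEMAN–LI METHOD FOR LINEAR $l_\infty$ PROBLEMS CAN FAIL WITH ONE EXTRA ACTIVE RESIDUAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** The affine scaling and hybrid algorithms of Coleman and Li for the linear $l_\infty$ problem are known to converge on nondegenerate problems, where at most $n+1$ residuals are ever active. It is proven that $n+2$ can be too many. For each algorithm and each choice of its parameters, there is a problem with three unknowns, five equations, and a Haar matrix on which an open set of starting points leads to a nonoptimal vertex. A single problem with twelve equations defeats both algorithms for all parameter values. That construction extends to any fixed positive power in the scaling and any fixed bound on reweighting. The quadratic rate, by contrast, does not require nondegeneracy. On an inconsistent system of full rank, the hybrid algorithm converges quadratically when started near a strictly complementary pair, provided the initial multipliers lie in the null space of the matrix and the iterates are points of differentiability. If only the primal starting point is close to the solution, the rate can be linear.

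**Key words.** discrete Chebyshev problem, affine scaling method, degeneracy, piecewise linear line search, Haar condition, quadratic convergence

**AMS subject classifications.** 65K05, 65K10, 90C05

## 1. Introduction.

Let $A=[a_1,\dots,a_m]\in\Re^{n\times m}$ have rank $n<m$, and let $b\in\Re^m$. The linear $l_\infty$ problem is

$$\min_{x\in\Re^n}\ \psi(x),\qquad \psi(x)\overset{\rm def}{=}\|b-A^Tx\|_\infty .$$

It can be rewritten as a linear program and solved by an interior point method. Coleman and Li [2], building on their $l_1$ method [1], minimize $\psi$ itself. They compute a direction by weighted least squares, as in affine scaling, and then let the line search pass through hyperplanes of nondifferentiability for as long as $\psi$ decreases. Their Algorithm 1 is a first-order method, and their Algorithm 2 blends it with a Newton process. Assuming nondegeneracy, they prove that both converge globally and that the second converges quadratically.

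A note in [2, §1] asserts that the Haar condition on $A$ implies nondegeneracy. It does not: if every $b_i$ is $\pm1$, then all $m$ residuals are active at $x=0$, whatever $A$ may be. This raises the question of which conclusions really depend on the assumption. One might expect to keep global convergence, as in the theory of affine scaling, and to lose the quadratic rate, since the Newton matrix becomes singular.

The purpose of this paper is to show that the reverse happens. Our results are as follows.

1. Both algorithms can converge to a nonoptimal point, from an open set of starting points, on a problem with a Haar matrix. One problem does this for all values of their parameters, and the ratio of the limiting error to the optimal error can be made arbitrarily large. No other positive power in the scaling, and no bounded change of the weights, gives a convergent method (Theorem 5).
2. For each algorithm and each choice of parameters, failure can occur with $n=3$ and $m=5$, that is, with one active residual more than [2] allows (Theorems 8 and 9).
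3. If $\min\psi>0$, Algorithm 2 converges quadratically near any strictly complementary pair, even when neither the primal nor the dual solution is unique. We need the initial multipliers to satisfy $A\lambda=0$ and the iterates to be points of differentiability (Theorem 13). Closeness of $x$ alone is not enough (Theorem 9).

We know of no earlier analysis of these algorithms on degenerate problems. The closest results concern linear programming. Tsuchiya and Muramatsu [7] proved that affine scaling converges without nondegeneracy for a fixed step fraction of at most $2/3$. Mascarenhas [4] showed that it can fail with the fraction $0.999$, and Vanderbei [8] obtained failure for every fraction on a problem with infinitely many constraints. On a finite linear program, then, shorter steps are a cure. Theorem 5 shows that they are not a cure when the line search crosses breakpoints as in [2].

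Zigzagging toward a nonoptimal kink goes back to Wolfe's example for steepest descent [10]. We follow [4] in using symmetry to reduce a zigzag to a single step. Xie [11] has recently found a self-similar three-step cycle for the BFGS method on a polyhedral function. Quadratic convergence without nondegeneracy is known for a predictor-corrector method that stays near the central path [12], and two-step superlinear convergence is known for a variant of affine scaling [6]. In Algorithm 2 one slack is always zero, so there is no centrality to exploit.

We use the following notation. The residual is $r=b-A^Tx$, and $\sigma_i$ is the sign of $r_i$, with $\sigma_i=1$ if $r_i=0$. The active set is $\mathcal A(x)=\{i:|r_i|=\psi(x)\}$. The vector of ones is $e$, and the coordinate vectors are $e_i$. We write $u\asymp v$ if $u/v$ lies between two positive constants. A superscript $+$ refers to the next iteration. Arithmetic is exact.

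DEFINITION 1. The matrix $A$ is a *Haar matrix* if every $n$ of its columns are independent. The problem is *nondegenerate* if $A$ is a Haar matrix and, at every $x$, the vectors $\sigma_ia_i$, $i\in\mathcal A(x)$, are affinely independent.

These are the dual and primal conditions of [2], in the form used in its proofs. They imply $|\mathcal A(x)|\le n+1$.

## 2. The two algorithms.

In this section we restate the algorithms of [2] without the local transformation $T$ used there.

**2.1. The search direction.** An iteration starts at a point $x$ with a single active index $j$. With the signs frozen at $x$, let $f_i=\sigma_ir_i$ for $1\le i\le m$, and adjoin the function $f_0=0$. Define

$$g_i=\nabla f_i,\qquad s_i=f_j(x)-f_i(x),\qquad \Delta_i(p)=(g_j-g_i)^Tp .$$

Given multipliers $\lambda$, let $\mu_i=\sigma_i\lambda_i$ for $i\ge1$, and let $\mu_0=1-\sum_{i\ge1}\mu_i$. Then $A\lambda=0$ if and only if $\mu$ belongs to

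$$\Lambda=\Big\{\nu:\ \sum_{i=0}^m\nu_i=1,\ \ \sum_{i=0}^m\nu_ig_i=0\Big\}.$$

The vectors $T^{-1}r$ and $T^T(g-\lambda)$ of [2] have components $s_i$ and $\mu_i$, $i\ne j$, with index $0$ stored in position $j$. Let $w_i>0$ be the corresponding diagonal entries of the matrix $D_\theta$ of [2]. The search direction $p$ then solves

$$\min_p\ \ g_j^Tp+\frac12\sum_{i\ne j}\frac{w_i}{s_i}\,\Delta_i(p)^2, \tag{2.1}$$

and the new multipliers, written with the current signs, satisfy

$$\mu_i^+=-w_i\Delta_i(p)/s_i\quad(i\neq j),\qquad \mu^+\in\Lambda. \tag{2.2}$$

Put $\rho_i=\mu_i^+/w_i$ and $E=-g_j^Tp$. At $x+\alpha p$, the difference $f_j-f_i$ equals $s_i(1-\alpha\rho_i)$. Since $s_i\rho_i=-\Delta_i(p)$, we also have

$$\sum_{i\ne j}s_i\rho_i\nu_i=E\qquad\text{for every }\nu\in\Lambda. \tag{2.3}$$

Algorithm 1 takes $w_i=1$. Algorithm 2 has a parameter $\gamma\in(0,1)$ and takes

$$w_i=\theta+(1-\theta)|\mu_i|,\qquad \theta=\frac{V}{\gamma+V},\qquad V=\frac{\|(s_i\mu_i)_{i\ne j}\|_2}{\psi(x^0)}+\max_{i\ge1}\,\max(-\mu_i,0). \tag{2.4}$$

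**2.2. The line search.** As described in [2, §2.2], the line search visits in order the positive breakpoints $\alpha_1<\alpha_2<\cdots$ of the convex function $\psi(x+\alpha p)$. Set $\alpha_0=0$, and let $\alpha_l$ be the first breakpoint beyond which this function no longer decreases. The stepsize is

$$\alpha=\alpha_{l-1}+\hat\tau(\alpha_l-\alpha_{l-1}).$$

In Algorithm 1, $\hat\tau$ is a parameter $\tau\in(0,1)$. In Algorithm 2, $\hat\tau=\max(\tau,1-\theta)$, and $l$ is replaced by $\min(l,2)$ when $\theta\le0.01$.

After a step that crosses no breakpoint, both algorithms may perturb one weight; Algorithm 2 does so by subtracting $\theta/2$. Every step in §§3 and 4 crosses a breakpoint, so this perturbation never occurs there.

## 3. Failure of global convergence.

In this section we construct a problem on which a whole class of methods fails.

DEFINITION 2. A *$(q,K)$-step* takes its direction from (2.1), with $s_i$ replaced by $s_i^q$ and with any positive weights satisfying $\max w_i\le K\min w_i$. Its stepsize is any number in $(\alpha_{l-1},\alpha_l)$, the last interval on which $\psi$ decreases.

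The scaling of [2] has $q=1$, and the classical affine scaling of Dikin has $q=2$.

**3.1. The problem.** Fix $q>0$, $K\ge16$, and $\beta\ge2K$. With subscripts $t$ taken modulo 3, define linear forms on $\Re^3$ by

$$M_t=x_t-\beta x_{t+1}+\tfrac14x_{t+2},\qquad L_t=\epsilon x_t+x_{t+1},$$

$$P_t=M_t+\tfrac12x_{t+2},\quad Q_t=M_t-\tfrac12x_{t+2},\quad R_t=M_t-L_t,\quad H_t=M_t+\eta L_t. \tag{3.1}$$

We choose $\epsilon>0$ first and then $\eta>0$. The residuals will be obtained by adding 1 to the twelve forms (3.1).

The geometry is as follows. The forms $P_t$ and $Q_t$ meet in a valley along the plane $x_{t+2}=0$, and $H_t$ covers the floor of this valley with a thin strip. The scaling makes the direction follow one valley. The line search then carries the iterate into the strip of the next valley, whatever the step fraction. Thus the iterates visit the three coordinate axes in turn.

For $\eta=0$, Table 1 lists the nine forms $F_i$ other than $P_1,Q_1,H_1$, with the numbers $S_i=1-F_i(e_1)$ and $Z_i=-F_i(\beta,1,0)$.

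TABLE 1

| $F_i$ | $S_i$ | $Z_i$ |
|---|---|---|
| $R_1$ | $\epsilon$ | $1+\beta\epsilon$ |
| $P_2$ | $1/4$ | $-3\beta/4-1$ |
| $H_2$ | $3/4$ | $-\beta/4-1$ |
| $R_2$ | $3/4$ | $-\beta/4-1+\epsilon$ |
| $Q_2$ | $5/4$ | $\beta/4-1$ |
| $P_3$ | $\beta+1$ | $\beta^2-3/4$ |
| $H_3$ | $\beta+1$ | $\beta^2-1/4$ |
| $Q_3$ | $\beta+1$ | $\beta^2+1/4$ |
| $R_3$ | $\beta+2$ | $\beta^2+\beta-1/4$ |

The direction within a valley will be governed by the following quotient, where the sums run over Table 1:

$$\omega=\frac{\sum w_iS_i^{1-q}Z_i+W\epsilon(1+\beta\epsilon)}{\sum w_iS_i^{-q}Z_i^2+W(1+\beta\epsilon)^2}. \tag{3.2}$$

LEMMA 1. *There are $\epsilon\in(0,\frac14)$ and $\omega_0>0$ such that $\omega_0\le\omega\le1/(2\beta)$ for all $w_i\in[1,K]$ and all $W\in[0,\infty]$.*

*Proof.* The quotient lies between its value at $W=0$ and its value $\epsilon/(1+\beta\epsilon)$ at $W=\infty$. It therefore suffices to consider $W=0$ and small $\epsilon$.

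If $q\le1$, the negative terms of the numerator have total magnitude at most $K(5\beta/4+3)$. The last four terms contribute at least $4(\beta^2-1)$, which is larger. If $q>1$, the first term is at least $\epsilon^{1-q}$, and the others remain bounded as $\epsilon\to0$. In both cases the numerator is positive for small $\epsilon$.

Keeping only the first term of the denominator gives $\omega\le\epsilon+O(\epsilon^q)$. Once $\epsilon$ is fixed, compactness of $[1,K]^9$ provides $\omega_0$. □

From now on $\epsilon$ is fixed. Call a problem *admissible* if it has twelve residuals $r_i=1+F_i(x)$, where the coefficients of the linear forms $F_i$ differ from those in (3.1) by less than $\eta^2$. We keep the names $P_t,Q_t,R_t,H_t$ for these perturbed forms. An admissible problem may also have a thirteenth residual, with $\frac14\le b_{13}\le\frac34$ and $\|a_{13}\|_2\le30\beta$.

Let $d=\min(q,1)/4$. Define $C_t$ to be the set of $x$ at which $1+H_t$ is the only active residual and

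$$0<x_t<\eta,\qquad |x_{t+1}|<\eta^dx_t,\qquad |x_{t+2}|<\eta^dx_t .$$

The estimates below are for $\eta\to0$. They are uniform over admissible problems, points of $C_t$, and weights. For small $\eta$, all residuals are positive on $C_t$, and $s_0,s_{13}\ge\frac15$ there.

**3.2. The cycle.** We first determine the direction and then follow the line search.

LEMMA 2. *For small $\eta$, the direction of a $(q,K)$-step from $x\in C_1$ is a positive multiple of $(-1,\kappa,O(\eta^{2d}))$, where $\omega_0/2\le\kappa\le\frac18$.*

*Proof.* Scale the weights so that $w_i\in[1,K]$, and scale the direction so that $H_1(p)=-1$. Subject to this equation, $p$ minimizes

$$\sum_{i\ne j} c_i\Delta_i(p)^2,\qquad c_i=w_i(s_i/x_1)^{-q}. \tag{3.3}$$

For $i=0,13$ we have $c_i=O(\eta^q)$. For the nine forms of Table 1 we have $s_i/x_1\to S_i$.

To treat $P_1$ and $Q_1$, introduce the forms

$$Y=P_1-Q_1=x_3+O(\eta^2),\qquad U=\frac{2H_1-P_1-Q_1}{2\eta}=L_1+O(\eta),$$

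where the error terms refer to coefficients. Then $H_1-P_1=\eta U-Y/2$ and $H_1-Q_1=\eta U+Y/2$. The two slacks are positive and have sum $O(\eta x_1)$, so their coefficients $c_P,c_Q$ in (3.3) are at least a constant times $\eta^{-q}$. Completing the square, we can write the two terms as

$$\tfrac14(c_P+c_Q)\,\tilde Y(p)^2+W\,U(p)^2,\qquad \tilde Y=Y-2\eta\,\frac{c_P-c_Q}{c_P+c_Q}\,U,\qquad W=\frac{4\eta^2c_Pc_Q}{c_P+c_Q}.$$

The forms $H_1,U,\tilde Y$ tend to the independent forms $M_1,L_1,x_3$. Hence the vector defined by $H_1=-1$ and $U=\tilde Y=0$ is bounded, and it gives (3.3) a bounded value. The minimizer therefore satisfies $\tilde Y(p)=O(\eta^{q/2})$ and $(H_1-R_1)(p)=O(1)$. Since $H_1-R_1\to L_1$, it follows that $p$ is bounded and that $p_3=O(\eta^{2d})$.

Now let $v$ satisfy $H_1(v)=\tilde Y(v)=0$ and $v_2=1$, so that $v\to(\beta,1,0)$. Stationarity of (3.3) along $v$ gives

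$$\sum_{\text{Table 1}}c_i\Delta_i(p)\Delta_i(v)+W\,U(p)U(v)=o(1).$$

Take any sequence with $\eta\to0$ along which $p$, the weights, and $W\in[0,\infty]$ converge. The limit of $p$ has the form $-e_1+\omega(\beta,1,0)$. Thus $\Delta_i(p)\to\omega Z_i-S_i$ and $\Delta_i(v)\to Z_i$, while $U(p)$ and $U(v)$ have the limits belonging to $R_1$.

Dividing the last equation by $1+W$ and passing to the limit, we find that $\omega$ is given by (3.2). By Lemma 1, the limit $\omega/(1-\beta\omega)$ of $-p_2/p_1$ lies in $[\omega_0,1/\beta]$, and the limit of $p_1$ is negative. □

LEMMA 3. *For small $\eta$, every $(q,K)$-step from $x\in C_t$ crosses a breakpoint and ends at a point $x^+\in C_{t+1}$ with $x^+_{t+1}\le x_t/4$.*

*Proof.* By symmetry we may take $t=1$. Normalize $p$ as in the statement of Lemma 2. For $0\le\alpha\le2$,

$$y(\alpha)\overset{\rm def}{=}x/x_1+\alpha p=(1-\alpha,\alpha\kappa,0)+o(1).$$

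When $\eta=0$, the forms $P_2,H_2,Q_2$ equal $\kappa$ at $(0,\kappa,0)$, and the other nine are at most $(1-\epsilon)\kappa$. Hence, for small $\eta$ and for $\alpha$ in a fixed neighborhood of 1, only these three can be active at $x_1y(\alpha)$. Up to $o(1)$, their slopes along $p$ are

$$\kappa-\tfrac34<0,\qquad \kappa-\tfrac14<0,\qquad \kappa+\tfrac14>0 .$$

At the value $\alpha=1+o(1)$ where $P_2=Q_2$, the form $H_2$ exceeds both by $\eta(\epsilon\kappa+o(1))>0$. So $H_2$ alone is active on an interval of length $O(\eta)$, preceded by $P_2$ and followed by $Q_2$. By convexity, this is the last interval on which $\psi$ decreases. The step ends in it, after crossing at least one breakpoint.

In this interval $y_2=\kappa+o(1)$. Also $(P_2-Q_2)(y)=O(\eta)$, so $y_1=O(\eta)$. Likewise $x_3/x_1=O(\eta)$, because $H_1$ exceeds $P_1$ and $Q_1$ at $x$. Therefore $y_3=O(\eta^{2d})$. Both $|y_1|$ and $|y_3|$ are less than $\eta^dy_2$ for small $\eta$, which proves the claim. □

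Algorithm 2 requires one more argument, since its weights depend on the multipliers. Call the multipliers *balanced* if $V\ge\frac1{12}$ and $|\mu_i|\le15V$ for $0\le i\le m$.

LEMMA 4. *Let $q=1$ and let $\eta$ be small. Suppose $x\in C_t$ and the multipliers are balanced. Then, for all $\tau,\gamma\in(0,1)$, Algorithm 2 with the weights (2.4) takes a $(1,16)$-step, and the new multipliers are balanced.*

*Proof.* We have $\theta\ge\frac1{13}>0.01$, so the full line search is used. The weights $w_i=(V+\gamma|\mu_i|)/(\gamma+V)$ have ratios at most 16. This proves the first claim.

For the second, take $t=1$ and let $\bar\mu=\max_{1\le i\le12}|\mu_i^+|$. When $p$ is scaled so that $p_1=-1$, all $\Delta_i(p)$ are bounded, and the form $P_3$ has $|\Delta_i(p)|\ge1$ and $s_i=O(\eta)$. By (2.2), $\mu_0^+$ and $\mu_{13}^+$ are $O(\eta)\bar\mu$.

Let $\Sigma_+$ and $\Sigma_-$ be the sums of the positive and negative parts of $\mu_1^+,\dots,\mu_{12}^+$. Each of the twelve forms satisfies

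$$-\beta-1\le F_i(e)\le-\beta+2. \tag{3.4}$$

Since $\mu^+\in\Lambda$, we obtain

$$(\beta-2)\Sigma_+\le(\beta+1)\Sigma_-+O(\eta)\bar\mu,\qquad \Sigma_+-\Sigma_-=1+O(\eta)\bar\mu .$$

Here $\bar\mu\le\max(\Sigma_+,\Sigma_-)$ and $(\beta+1)/(\beta-2)\le1.1$. For small $\eta$, the first relation gives $\Sigma_+\le1.2\Sigma_-$ and $\bar\mu\le1.2\Sigma_-$. The second then gives $\Sigma_-\ge1$. Finally, (2.4) gives $V^+\ge\Sigma_-/12$, so the new multipliers are balanced. □

We can now state the main result of this section. By the *standard start* we mean the one in [2, §7]: $x^0$ is the least squares solution, and $\lambda^0=\tau r^0/\|r^0\|_\infty$.

THEOREM 5. *Let $q>0$, $K\ge16$, and $\beta\ge2K$.*

(a) *For $n=3$, $m=12$, and $b=e$, there is a nonempty open set of pairs $(A,x^0)$ for which every sequence of $(q,K)$-steps converges to $0$, although $\psi(0)=1$ and $\min\psi\le2/\beta$. This set contains pairs in which $A$ is a Haar matrix.*

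(b) *For $q=1$, the conclusion holds on the same set for Algorithm 1 with every $\tau\in(0,1)$, and for Algorithm 2 with $\lambda^0=0$ and all $\tau,\gamma\in(0,1)$.*

(c) *There is a problem with $n=3$, $m=13$, and a Haar matrix on which both algorithms converge from the standard start to a nonoptimal point, for all $\tau\in[\frac1{10},1)$ and $\gamma\in(0,1)$.*

*Proof.* Fix a small $\eta$, and take all admissible problems with twelve residuals and all $x^0\in C_1$. This set of pairs is open, and it contains the unperturbed problem with $x^0=\eta e_1/2$. Lemma 3 gives $x^k\to0$, and (3.4) gives $\psi(e/\beta)\le2/\beta$. Haar matrices are dense, so (a) follows.

If $\lambda^0=0$, then $\mu_0=V=1$ and the multipliers are balanced. Lemmas 3 and 4 now give (b).

For (c), take $q=1$ and a pair from (a), and adjoin

$$a_{13}=-2\sum_{i=1}^{12}r_i(x^0)\,a_i,\qquad b_{13}=\tfrac12+a_{13}^Tx^0 .$$

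The new problem is admissible for small $\eta$. It satisfies $Ar(x^0)=0$, so $x^0$ is its least squares solution.

Each $3\times3$ minor of the new matrix is a polynomial in $(a_1,\dots,a_{12},x^0)$. Setting $x^0=0$ shows that none of these polynomials vanishes identically. A generic pair therefore gives a Haar matrix.

At the standard start, $\sum_{i\ge1}\mu_i=\tau(12.5+o(1))\ge1.2$. Hence $V\ge|\mu_0|\ge0.2$, while $|\mu_i|\le1$ for $i\ge1$. The multipliers are balanced, so both algorithms converge to $0$. By (3.4), $e$ is a descent direction there. □

This has a consequence for the problems that are covered by [2].

COROLLARY 6. *Fix either algorithm, with $\tau\in[\frac1{10},1)$ and $\gamma\in(0,1)$. There is $c>0$ such that, for every $k$, some nondegenerate problem with $n=3$ and $m=13$ has $\psi(x^k)\ge(1+c)\min\psi$ after $k$ iterations from the standard start.*

*Proof.* In the problem of Theorem 5(c), $\min\psi<1<\psi(x^k)$ for all $k$. The branches taken by the algorithm, and the endpoints of each final interval in Lemma 3, are determined by strict inequalities and transversal intersections. Thus $x^k$ depends continuously on $(A,b)$ near this problem, as does $\min\psi$.

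Nondegenerate problems are dense. Indeed, for generic data and all choices of signs, $A$ is a Haar matrix, any four vectors $\sigma_ia_i$ are affinely independent, and no five functions $\sigma_ir_i$ agree at a point. □

## 4. One extra active residual.

In this section we show that five residuals suffice if the problem may depend on the algorithm and its parameters. Constants may depend on $\tau$ and $\gamma$.

Let $h,\pi_1,\pi_3>0$ and $2\pi_1+2\pi_2+\pi_3=1$. Take $r_i=1+F_i(x)$, where

$$F_{1}=x_1+x_3,\quad F_2=x_1-x_3,\quad F_{3}=x_2+\frac{x_3}{h},\quad F_4=x_2-\frac{x_3}{h},\quad F_5=-\frac{2(\pi_1x_1+\pi_2x_2)}{\pi_3}. \tag{4.1}$$

Near the origin all signs are positive, and the elements of $\Lambda$ with $\nu_0=0$ are

$$\nu(u)=(\pi_1+u,\ \pi_1-u,\ \pi_2-hu,\ \pi_2+hu,\ \pi_3),\qquad u\in\Re .$$

If $\pi_2>0$, then $\nu(0)>0$ and the origin is the unique solution. If $\pi_2<0$, the origin is not optimal, because all five forms are negative at $(-1,x_2,0)$ when $x_2$ is large and negative. Up to nonzero factors, the $3\times3$ minors of $A$ are $1$, $\pi_1$, $\pi_2$, and $h\pi_1\pm\pi_2$. Hence $A$ is a Haar matrix if $0<|\pi_2|<h\pi_1$.

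**4.1. One step.** The reflection $x_3\mapsto-x_3$ exchanges residuals 1 and 2, and also residuals 3 and 4. We reflect after each step, so that the active index is always $j=1$. Since $s_4-s_3=s_2/h$, we may write

$$s_3=\zeta s_2/h,\qquad s_4=(1+\zeta)s_2/h,\qquad s_5=zs_2 .$$

The slacks $s_2,s_3,s_5$ are independent linear forms in $x$. Thus $(s_2,\zeta,z)$ are coordinates on the region where $F_1$ is the largest form.

The term $i=0$ in (2.1) is a multiple of $(g_j^Tp)^2$, so omitting it only rescales $p$. In this section $p$, $E$, and $\rho_i$ are computed without it. Then $\rho_i=\nu_i(u^+)/w_i$ for some $u^+$. By the Sherman–Morrison formula, the actual new multipliers are

$$(\mu_1^+,\dots,\mu_5^+)=(1-\mu_0^+)\,\nu(u^+),\qquad \mu_0^+=\frac{w_0E}{\psi+w_0E}. \tag{4.2}$$

Differentiating the identity $s_2=h(s_4-s_3)$ along $p$ gives a linear equation for $u^+$:

$$\rho_2=(1+\zeta)\rho_4-\zeta\rho_3. \tag{4.3}$$

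Put $\hat E=E/s_2=\sum_{i=2}^5(s_i/s_2)w_i\rho_i^2$. The slopes of $F_2$ and $F_4$ along $p$ are

$$s_2(\rho_2-\hat E)\qquad\text{and}\qquad s_2\big((1+\zeta)\rho_4/h-\hat E\big). \tag{4.4}$$

LEMMA 7. *Define*

$$\alpha_1=\frac1{\rho_2},\qquad \alpha_2=\frac{1+\zeta-h}{(1+\zeta)\rho_4-h\rho_2}.$$

*Suppose that all residuals are positive for $0\le\alpha\le\alpha_2$, and that*

$$\rho_3<0<\rho_4<\rho_2<(1+\zeta)\rho_4/h,\qquad \alpha_2\rho_5<1. \tag{4.5}$$

*Then $\alpha_1$ and $\alpha_2$ are the first two breakpoints, at which residuals 2 and 4, respectively, become active. The step $\alpha=\alpha_1+\hat\tau(\alpha_2-\alpha_1)$, followed by the reflection, gives $s_2^+=\kappa s_2$, where*

$$\kappa=\alpha\rho_2-1=\frac{\hat\tau(1+\zeta)(\rho_2-\rho_4)}{(1+\zeta)\rho_4-h\rho_2},$$

*and*

$$\zeta^+=\frac{1-\hat\tau}{\hat\tau}\Big((1+\zeta)\frac{\rho_4}{\rho_2}-h\Big),\qquad z^+=1+\frac{z(1-\alpha\rho_5)}{\kappa}. \tag{4.6}$$

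*Proof.* Along the ray, $F_1-F_i=s_i(1-\alpha\rho_i)$. By (4.5), $F_3$ and $F_5$ stay below $F_1$ on $[0,\alpha_2]$. The form $F_2$ reaches $F_1$ at $\alpha_1$, before $F_4$ does, and $F_4$ reaches $F_2$ at $\alpha_2$. At the new point,

$$F_2-F_1=\kappa s_2,\qquad F_2-F_4=(1-\hat\tau)s_4(1-\rho_4/\rho_2),\qquad F_2-F_5=\kappa s_2+s_5(1-\alpha\rho_5).$$

After the reflection these are $s_2^+$, $s_3^+$, and $s_5^+$. □

**4.2. Algorithm 1.** Here (4.6) is a map of $(\zeta,z)$ alone, and we look for an attracting fixed point.

THEOREM 8. *For every $\tau\in(0,1)$ there is a problem (4.1), with a Haar matrix, on which Algorithm 1 converges to a nonoptimal point from a nonempty open set of starting points.*

*Proof.* First let $\pi_2=0$. Equation (4.3) gives

$$\rho_4=-\rho_3=\frac{h\pi_1}{1+h(1+2\zeta)},\qquad \rho_2=(1+2\zeta)\rho_4,$$

and therefore

$$\zeta^+=\frac{1-\tau}{\tau}\Big(\frac{1+\zeta}{1+2\zeta}-h\Big).$$

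For $0\le h<\frac12$, this decreasing map has a unique positive fixed point $\zeta_h$, and $\zeta_h\to\zeta_0$ as $h\to0$. The equation for $\zeta_0$ reads $\tau=(1+\zeta_0)/(1+2\zeta_0+2\zeta_0^2)$. Consequently, at $\zeta_h$ and as $h\to0$,

$$\frac{d\zeta^+}{d\zeta}\to\frac{-\zeta_0}{(1+\zeta_0)(1+2\zeta_0)}\in(-1,0),\qquad \kappa\to2\tau\zeta_0=1-\frac1{1+2\zeta_0+2\zeta_0^2}\in(0,1).$$

Let $z_h=h^{-3/2}$. At $\zeta_h$, the number $\kappa$ does not depend on $\pi_1$ or $\pi_3$, while $\alpha\rho_5$ is proportional to $\pi_3/\pi_1$. Choose this ratio so that

$$\alpha\rho_5=1-\kappa+\kappa/z_h .$$

Then $z^+=1+(1-1/z_h)z$ at $\zeta=\zeta_h$, so $(\zeta_h,z_h)$ is a fixed point. Its Jacobian is triangular, and both diagonal entries lie in $(-1,1)$ for small $h$.

Next we check that the algorithm follows this map. At the fixed point, as $h\to0$,

$$\alpha_2\rho_5=\Big(1+\frac\kappa\tau\Big)\frac{1-\kappa+\kappa/z_h}{1+\kappa}\to\frac1{1+2\zeta_0}<1 .$$

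Moreover, $\pi_1\to\frac12$ and $\rho_2,\rho_4,\rho_5\asymp h$. Thus (4.5) holds for small $h$. We also have $\hat E\asymp h^{1/2}$ and $(1+\zeta)\rho_4/h\asymp1$. By (4.4), $F_2$ decreases and $F_4$ increases along $p$, so $l=2$.

Fix such an $h$. Now make $\pi_2$ slightly negative, keeping $\pi_1$ fixed and adjusting $\pi_3$. The origin becomes nonoptimal and $A$ becomes a Haar matrix. The map depends smoothly on $\pi_2$, so by the implicit function theorem the attracting fixed point persists. So do all the strict inequalities, including $\kappa<1$.

Start with $(\zeta,z)$ near this fixed point, and with $s_2$ so small that all residuals stay positive on the search intervals. Then $(\zeta,z)$ converges and $s_2$ decreases geometrically. Hence $x^k\to0$. □

**4.3. Algorithm 2.** The next example has $\theta\le0.01$ throughout. It therefore concerns the form of the line search intended for use near a solution, whereas §3 concerned the other form.

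THEOREM 9. *Let $\tau,\gamma\in(0,1)$ and let $h$ be sufficiently small. Take $\pi_3=h^2$ and $\pi_2=\pm h^2$ in (4.1), so that $A$ is a Haar matrix. There is a nonempty open subset of $\Re^3\times\operatorname{null}(A)$, containing pairs with $x^0$ arbitrarily near $0$, from which Algorithm 2 gives $x^k\to0$ and $\theta^k\asymp h$.*

*If $\pi_2=-h^2$, the limit is not optimal. If $\pi_2=h^2$, the limit is the unique solution, but the convergence is only linear:*

$$1-\frac{\psi(x^{k+1})-\psi(0)}{\psi(x^k)-\psi(0)}\asymp h .$$

*Proof.* Consider the open set of states defined by

$$(\mu_2,\mu_1,\mu_4,\mu_3,\mu_5)=(1-\mu_0)\nu(u),\qquad \tfrac16<u<\tfrac12,\qquad |\mu_0|<h^2,$$

$$\tfrac17<\gamma\zeta/h<1,\qquad z>h^{-4},\qquad 0<s_5<h^2 .$$

We show that a step followed by the reflection maps this set into itself. All estimates are uniform on the set as $h\to0$.

Since $\sum\nu_i(0)F_i=0$, we have

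$$\psi(x)-1=\sum_{i=2}^5\nu_i(0)s_i=h^2s_5\,(1+O(h^2)). \tag{4.7}$$

The most negative multiplier is $\mu_4$, and the first term of $V$ in (2.4) is $O(h^2)$. Hence $V=hu+O(h^2)$ and $\theta=hu/\gamma+O(h^2)$. In particular, $\theta\le0.01$ and $\hat\tau=1-\theta$. With $\Gamma=1+1/\gamma>2$, the weights are

$$w_2=\tfrac12+u+O(h),\qquad w_3,\,w_4=\Gamma hu+O(h^2),\qquad w_0,\,w_5=hu/\gamma+O(h^2).$$

As $h\to0$, the linear equation (4.3) tends to $(\frac12-u^+)/(\frac12+u)=u^+/(\Gamma u)$. Therefore

$$u^+=\Gamma u\bar\rho+O(h),\qquad \bar\rho=\frac1{1+2(1+\Gamma)u}.$$

The function $\Gamma u\bar\rho$ increases with $u$. Its value at $u=\frac16$ is $\Gamma/(8+2\Gamma)>\frac16$, and its value at $u=\frac12$ is $\Gamma/(4+2\Gamma)<\frac12$. Thus $\frac16<u^+<\frac12$.

Next,

$$\rho_4=\bar\rho+O(h),\qquad \rho_3=-\bar\rho+O(h),\qquad \rho_2-\rho_4=\zeta(\rho_4-\rho_3)\asymp h,\qquad \rho_5\asymp h .$$

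So $\alpha_1,\alpha_2\asymp1$, the inequalities (4.5) hold, and all forms are $O(h^2)$ on the search interval. Since $\hat E\ge zw_5\rho_5^2$ is at least a constant times $1/h$, the form $F_2$ decreases along $p$. The line search therefore crosses the first breakpoint and stops before the second, and Lemma 7 applies.

Because $(1-\hat\tau)/\hat\tau=V/\gamma$, the lemma gives

$$\gamma\zeta^+/h=u+O(h),\qquad \kappa\asymp h,\qquad z^+>z,\qquad 1-\frac{s_5^+}{s_5}=\alpha\rho_5-\frac{\kappa}{z}\asymp h .$$

Finally, $E=O(s_2+h^3s_5)$, so (4.2) gives $|\mu_0^+|<h^2$. After the reflection, the new multipliers have the required form. The set is thus invariant.

The slack $s_5$ tends to zero and exceeds $s_2,s_3,s_4$, so $x^k\to0$. The rate follows from (4.7). □

## 5. Quadratic convergence.

In this section we prove that the Newton process itself is not harmed by degeneracy. Assume $\psi^*=\min\psi>0$.

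DEFINITION 3. A pair $(x^*,\lambda^*)$ is *strictly complementary* if $\mu^*\in\Lambda$, $\mu_i^*>0$ for $i\in\mathcal A(x^*)$, and $\mu_i^*=0$ for all other $i\in\{0,\dots,m\}$.

Such a pair is optimal, and one always exists by the Goldman–Tucker theorem [3]. Fix one, and put $N=\mathcal A(x^*)$ and $B=\{0,\dots,m\}\setminus N$. If $N$ has only one element, the corresponding residual is constant and every nearby point is already optimal. We assume that this is not the case.

Let $(x,\lambda)$ lie in a small neighborhood of $(x^*,\lambda^*)$, with $A\lambda=0$ and a single active index $j$. Then $j\in N$. The numbers $\mu_i$, $i\in N$, and $s_i$, $i\in B$, are bounded away from zero. Define

$$\bar s=\max_{i\in N}s_i>0,\qquad \delta=\bar s+\max_{i\in B}|\mu_i| .$$

By (2.4), $\theta\asymp\delta$. Whether or not a weight has been perturbed,

$$w_i=\mu_i+O(\delta)\quad(i\in N\setminus\{j\}),\qquad w_i\asymp\delta\quad(i\in B). \tag{5.1}$$

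The slacks in $N$ may have arbitrary ratios. To handle them we use a known bound, which goes back to Dikin; see [9] and [5].

LEMMA 10. *Let $\mathcal L$ be a fixed subspace of a real coordinate space. The orthogonal projections onto $\mathcal L$ with respect to all inner products $\sum c_iu_iv_i$, $c_i>0$, are uniformly bounded in the Euclidean operator norm.*

The next two lemmas estimate the direction and the stepsize.

LEMMA 11. *We have $\rho_i=1+O(\delta)$ for $i\in N\setminus\{j\}$, $p=O(\bar s)$, and $\mu_i^+=O(\delta\bar s)$ for $i\in B$.*

*Proof.* Taking $\nu=\mu^+$ in (2.3) gives $E=\sum_{i\ne j}s_i(\mu_i^+)^2/w_i$. Taking $\nu=\mu^*$ and applying the Cauchy–Schwarz inequality then gives

$$E\le\sum_{i\in N\setminus\{j\}}s_i(\mu_i^*)^2/w_i=O(\bar s).$$

With (5.1), this yields the preliminary bound $\mu_i^+=O(\delta)$ for $i\in B$.

Let

$$\mathcal L=\Big\{\nu\in\Re^N:\ \sum\nu_i=0,\ \ \sum\nu_ig_i=0\Big\}.$$

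Both $\mu$ and $\mu^+$ belong to $\Lambda$, and their components in $B$ are $O(\delta)$. Hence the restriction of $\mu^+-\mu$ to $N$ is within $O(\delta)$ of $\mathcal L$.

For $\nu\in\mathcal L$, applying (2.3) to $\mu^*+\nu$ and to $\mu^*$ gives $\sum s_i\rho_i\nu_i=0$. Also,

$$\sum s_i\nu_i=-\sum\nu_if_i(x)=-\sum\nu_if_i(x^*)=0 .$$

Subtracting, we obtain

$$\sum_{i\in N\setminus\{j\}}\frac{s_i}{w_i}(\mu_i^+-w_i)\nu_i=0\qquad\text{for all }\nu\in\mathcal L .$$

Delete coordinate $j$ from $\mathcal L$; there are finitely many choices of $j$. The vector $(\mu_i^+-w_i)_{i\in N\setminus\{j\}}$ is within $O(\delta)$ of the resulting subspace, and it is orthogonal to that subspace in a positive diagonal inner product. By Lemma 10 it is $O(\delta)$. This proves the first estimate. It follows that $g_i^Tp=O(\bar s)$ for all $i\in N$.

Write $p=p'+y$, where $p'$ lies in the span of $\{g_i:i\in N\}$ and $y$ is orthogonal to this span. Then $p'=O(\bar s)$. Stationarity of (2.1) along $y$ gives

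$$\sum_{i\in B}\frac{w_i}{s_i}\Delta_i(y)^2=-\sum_{i\in B}\frac{w_i}{s_i}\Delta_i(p')\Delta_i(y).$$

All the coefficients $w_i/s_i$ here are of order $\delta$. Since $A$ has full row rank, $\sum_{i\in B}\Delta_i(y)^2$ is at least a constant times $\|y\|^2$. Hence $y=O(\|p'\|)$, which proves the second estimate. The third now follows from (2.2) and (5.1). □

LEMMA 12. *The stepsize satisfies $\alpha=1+O(\delta)$. Moreover, $\delta^+=O(\delta^2)$, and the pair $(x,\lambda)$ changes by $O(\delta)$.*

*Proof.* The function $\sum\mu_i^*f_i$ is identically $\psi^*$. Hence

$$G\overset{\rm def}{=}\psi(x)-\psi^*=\sum_{i\in N}\mu_i^*s_i\le(1-\mu_j^*)\bar s .$$

By (2.3) and Lemma 11, $E=G+O(\delta\bar s)$. Thus, for $0\le\alpha\le2$ and $i\in N$,

$$f_i(x+\alpha p)-\psi^*=(1-\alpha)(G-s_i)+O(\delta\bar s). \tag{5.2}$$

Since $p$ is small, $\psi=\max_{i\in N}f_i$ on this segment. The first breakpoint is therefore

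$$\alpha_1=1\Big/\max_{i\in N\setminus\{j\}}\rho_i=1+O(\delta).$$

At $\alpha=1$, (5.2) gives $\psi-\psi^*=O(\delta\bar s)$. For $1\le\alpha\le2$, an index with $s_i=\bar s$ gives

$$\psi(x+\alpha p)-\psi^*\ge(\alpha-1)\mu_j^*\bar s-O(\delta\bar s).$$

By convexity, $\alpha_l\le1+O(\delta)$. The stepsize either lies in $[\alpha_1,\alpha_l]$ or equals $\hat\tau\alpha_1$ with $1-\theta\le\hat\tau<1$. In both cases it is $1+O(\delta)$.

Now (5.2) shows that the new slacks in $N$ are $O(\delta\bar s)$. By Lemma 11 the same bound holds for the new multipliers in $B$. Sign changes of inactive residuals preserve this bound, also for $\mu_0$. Hence $\delta^+=O(\delta^2)$.

The last assertion follows from Lemma 11, (5.1), and $\sum\mu_i^+=\sum\mu_i=1$. □

THEOREM 13. *Let $A$ have full row rank, let $\psi^*>0$, and let $\tau,\gamma\in(0,1)$. Every strictly complementary pair has a neighborhood with the following property. Suppose that Algorithm 2 starts in it at a nonoptimal $x^0$, with $A\lambda^0=0$, and that each iterate has a single active index, as the algorithm requires. Then $(x^k,\lambda^k)$ converges Q-quadratically to a strictly complementary pair.*

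*Proof.* By Lemma 12, $\delta^{k+1}\le C(\delta^k)^2$ and the $k$th step has length at most $C\delta^k$, as long as the iterates remain in a fixed neighborhood. If the start is close enough, then by induction $\delta^k$ at least halves at each step, and the iterates never leave that neighborhood. They converge to a pair with $\delta=0$, $A\lambda=0$, and $\mu_i>0$ on $N$. This pair is strictly complementary.

Summing the remaining steps shows that the distance from $(x^k,\lambda^k)$ to the limit is $O(\delta^k)$. Conversely, $\delta^k$ is bounded by a constant times this distance, because the slacks in $N$ and the multipliers in $B$ vanish at the limit. The distance therefore converges to zero Q-quadratically. □

## 6. Conclusions.

The nondegeneracy assumption of [2] is essential for global convergence: one additional active residual can destroy it, even with a Haar matrix. It is not needed for the local quadratic rate, for which closeness to a strictly complementary pair suffices under the conditions of Theorem 13. This supports using the hybrid algorithm to finish a computation begun by a method that approaches such a pair.

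Theorem 5 also limits the possible repairs. If the line search stops inside the last descending piece, then no rule for the step fraction, no bounded modification of the weights, and no other positive power of the slacks can ensure convergence on all problems. We have not constructed a globally convergent replacement, and we do not know whether either algorithm can fail with two unknowns.
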